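# On repeated eigenvalues and diagonalizability of random digraphs with i.i.d. weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural diagonalizability guarantees a modal decomposition for almost every choice of edge weights. It says nothing about a prescribed choice, such as the 0/1 adjacency matrix. We close this gap for the directed Erdős–Rényi graph $\mathcal G(n,p)$, $p\le 1/2$, with i.i.d. nonzero complex weights of arbitrary law, constant weights included. If $\liminf np>1$, then with high probability every nonzero eigenvalue of the giant strongly connected component is algebraically simple. If $np\to\infty$, the same holds for the whole matrix. We deduce that, for every $p\le1/2$, with high probability the matrix is diagonalizable over $\mathbb C$ exactly when its pattern is structurally diagonalizable. For $p=(\log n+c+o(1))/n$, the probability of diagonalizability tends to $2e^{-e^{-c}}-e^{-2e^{-c}}$. The proof treats a repeated eigenvalue as a tangency between two independent algebraic curves.

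## 1. Introduction

A linear system decouples into scalar modes precisely when its state matrix is diagonalizable. Structured system theory studies this property through the zero pattern alone, and calls a pattern *structurally diagonalizable* if almost all of its realizations are diagonalizable [1]. Zhang, Han, Xia and Li [2] asked how likely this is for a random pattern. They showed that the probability tends to $1$ when $np-\log n\to\infty$ and to $0$ when $np$ is constant. They also gave upper and lower bounds when $np=\log n+O(1)$.

However, the weights of a network are often equal, signed or quantized. Such weights lie in a set of measure zero, where a generic statement gives no information. As noted in [2], the diagonalizability of the random matrix itself is a difficult question. It requires control of up to $n$ eigenvalues at unknown positions, while a row of a sparse matrix contains very little randomness. Nor is it enough to show that eigenspaces are one-dimensional, because that does not exclude Jordan blocks.

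**Related work:** For symmetric matrices, simple spectrum was proved by Tao and Vu [3], and in sparse settings by Luh and Vu [4] and by Lopatto and Luh [5], who reached $np\ge C\log^{7+\varepsilon}n$. Ge [6] and Luh and O'Rourke [7] treated dense matrices with independent entries, including digraphs with constant $p$. Shimura [8] found the probability of a repeated eigenvalue for $np=\log n+c$ with continuously distributed weights, where the question reduces to matchings.

The rank and invertibility of sparse matrices are well understood [9, 10]. For sparse digraphs there are also results on the limiting spectral law [11], its edge [12], and eigenvector delocalization [13]. These do not decide whether two eigenvalues coincide.

**Random graphs:** In $\mathcal G(n,p)$, each of the $n^2$ directed edges, loops included, is present independently with probability $p$. The edges carry i.i.d. weights with an arbitrary law on $\mathbb C\setminus\{0\}$, which may depend on $n$. The entry $A_{ij}$ is the weight of $i\to j$, or $0$ if that edge is absent. Throughout, $p\le1/2$ and $d=np$.

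Our main result, Theorem 4.4, states that the nonzero eigenvalues of the giant strong component are algebraically simple with high probability as soon as $\liminf d>1$. It thus covers every constant mean degree at which that component exists. Theorem 4.6 then shows that numerical and structural diagonalizability agree with high probability, and computes their common limiting probability.

The proof splits one row of $A$ into two parts, which writes $\det(z-A)=F(z)-G(z)$. A double root is then a tangency between the graphs of $F$ and $G$. By the polynomial method of Ellenberg, Solymosi and Zahl [14], tangencies are rare unless the values of $F$ or $G$ are concentrated at some $z$. We exclude such concentration simultaneously in $z$, by showing that it would give an eigenvector too short a description.

## 2. Preliminaries: Structural and numerical diagonalizability

We write $A[T]$ for the principal submatrix on $T\subseteq[n]$, and "whp" for "with probability tending to $1$". An eigenvalue is *simple* if it is a simple root of the characteristic polynomial. Diagonalizability is over $\mathbb C$. *Sinks* and *sources* are the indices of zero rows and zero columns. A *level set* of a vector is a set of indices on which it is constant.

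**Lemma 2.1** ([1]; see also [2]). *A pattern is structurally diagonalizable if and only if its generic rank equals the largest number of vertices covered by disjoint cycles.*

We also use the following classical results.

- **(F1)** [15] If $Y_j$ are independent and no atom of $Y_j$ exceeds $1-p_j$, then every atom of $\sum Y_j$ is $O((\sum p_j)^{-1/2})$. The complex case follows from the real one by a generic projection.
- **(F2)** [16] Nonempty compact subsets of a torus satisfy $|B+B'|\ge\min(1,|B|+|B'|)$ in normalized Haar measure.
- **(F3)** [17] An irreducible nonnegative matrix with positive diagonal becomes doubly stochastic after positive row and column scalings.
- **(F4)** Let $m_j$ be the total weight of the $j$-edge matchings of an $N\times N$ doubly stochastic matrix. The roots of $\sum_j(-1)^jm_jx^{N-j}$ lie in $[0,4]$ [18], and $m_N\ge N!/N^N\ge e^{-N}$ [19].
- **(F5)** [20, 21] If $d\to d_\infty\in(1,\infty)$, the largest strong component whp has $\Theta(n)$ vertices, and the size of the second largest is bounded in probability.

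Fix $k=32$ and $s=\lceil\sqrt n\rceil$. For a finitely supported probability measure $\mu$ on $\mathbb C$, with independent samples $Y_i$, put
$$R_j(\mu)=\mathrm P(Y_1+\dots+Y_j=Y_{j+1}+\dots+Y_{2j}),\qquad R=R_k .$$
A vector $v$ in a subspace $E\subseteq\mathbb C^n$ is *generic* if every integer linear form that vanishes at $v$ vanishes on $E$. Generic vectors exist because $\mathbb C$ is uncountable.

## 3. Algebraic criteria for simple eigenvalues

This section develops tools that do not involve the random graph.

### 3.1. Tangencies

The first lemma is the argument of [14], specialized to graphs of polynomials so that the dependence on the degree is explicit.

**Lemma 3.1.** *The graphs of $N$ distinct polynomials of degree at most $n$ have at most $4n^{5/2}N^{3/2}$ points of tangency.*

*Proof.* Say that $f$ and $g$ have an $l$-contact at $z$ if $f-g$ vanishes there to order exactly $l+1$. Fix $1\le l<n$ and put $\Delta=\lceil\sqrt{6nN}\rceil$. We claim that every nonempty subfamily has a member whose $l$-contacts with the other members occur at no more than $\Delta n$ values of $z$. Removing such members one at a time and summing over $l$ then gives the bound $\Delta n^2N$.

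Suppose that the claim fails. Since $\binom{\Delta+3}{3}>N(\Delta n+1)$, some nonzero polynomial $Q(z,y,t)$ of degree at most $\Delta$ satisfies $Q(z,f,f^{(l)})\equiv0$ for every member $f$. Differentiate this identity for $f$ and $g$, and subtract at an $l$-contact. This gives $Q_t\cdot(f^{(l+1)}-g^{(l+1)})=0$ there. Hence $Q_t(z,f,f^{(l)})$ has more than $\Delta n$ zeros and vanishes identically.

Repeating the argument, we reach a nonzero $Q_0(z,y)$ with $Q_0(z,f)\equiv0$ for every member. The subfamily therefore has at most $\Delta$ members. Each of them meets the others in at most $\Delta n$ points, a contradiction. ∎

**Lemma 3.2.** *Let $(F,\mathcal A)$ and $(G,\mathcal B)$ be independent random pairs with finitely many values, each consisting of a polynomial of degree at most $n$ and a subset of $\mathbb C$. Suppose that $F\ne G$ always, and that for all $z,y$,*
$$\mathrm P(z\in\mathcal A,\ F(z)=y)\le\rho,\qquad \mathrm P(z\in\mathcal B,\ G(z)=y)\le\rho .$$
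*Then $F-G$ has a multiple root in $\mathcal A\cap\mathcal B$ with probability $O(n^{5/2}\rho^{1/2})$.*

*Proof.* Call this probability $\delta$, and assume $\rho\le1/4$. Take $N=\lfloor1/(4\rho)\rfloor$ independent copies of each pair. For each $(a,b)$ for which the event occurs, select such a root $z$ using only those two copies, and put $y=F_a(z)$.

With conditional probability at least $1-2N\rho\ge1/2$, no other copy both passes through $(z,y)$ and has $z$ in its set. Different pairs $(a,b)$ with this property give different points of tangency. Lemma 3.1 yields $\delta N^2/2\le4n^{5/2}(2N)^{3/2}$. ∎

### 3.2. Linear systems with a spectral parameter

An *equation* will mean a condition $(\alpha+z\beta)^Tx=0$ on $(z,x)\in\mathbb C\times\mathbb C^n$. For a finite system $\mathcal S$, let $V_a(\mathcal S)$ be the set of solutions $(z,x)$ for which the solution space at that $z$ has dimension at most $a$. The next lemma, in the spirit of zero-pattern bounds [22], replaces a union bound over $z$.

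**Lemma 3.3.**

(i) *If $\mathcal F$ is a finite set of equations, the points of $V_a(\mathcal S)$ give at most $(n+1)(|\mathcal F|+1)^{a+1}$ different sets of satisfied equations of $\mathcal F$.*

(ii) *Let $\mathcal P\subseteq V_a(\mathcal S)$. Suppose that each of $N$ independent random equations holds at any given point of $\mathcal P$ with probability at most $\rho\le1$. Then they have a common solution in $\mathcal P$ with probability at most $(n+1)\binom{N}{\le a+1}\rho^{N-a-1}$.*

*Proof.* Call $\zeta$ *exceptional* for a system if its rank at $\zeta$ is smaller than its rank over the field $\mathbb C(z)$. There are at most $n$ exceptional values. Associate with the system at most $n+1$ *closures*. One consists of the equations in its span over $\mathbb C(z)$. The others consist, for each exceptional $\zeta$, of the equations that lie in its span at $\zeta$.

Let $(\zeta,x)\in V_a(\mathcal S)$ satisfy a set $Z$ of equations. We claim that for some $Q\subseteq Z$ with $|Q|\le a+1$, a closure of $\mathcal S\cup Q$ contains $Z$ and holds at $(\zeta,x)$.

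Choose $Q_0\subseteq Z$ with $|Q_0|\le a$ such that $\mathcal S\cup Q_0$ spans $Z$ at $\zeta$. If $\zeta$ is exceptional for $\mathcal S\cup Q_0$, or becomes so after adding one equation of $Z$, use the corresponding closure at $\zeta$. Otherwise no equation of $Z$ increases the rank over $\mathbb C(z)$, so $Z$ lies in the closure over $\mathbb C(z)$. Since $\zeta$ is not exceptional, every member of that closure is spanned by $\mathcal S\cup Q_0$ at $\zeta$. This proves the claim, and (i) follows.

For (ii), fix the indices of $Q$ and condition on those equations. A closure that holds at some point of $\mathcal P$ contains each remaining equation independently with probability at most $\rho$. ∎

### 3.3. Concentration and short descriptions

Part (iii) below uses Halász's level-set method [23].

**Lemma 3.4.** *Let $Y_1,\dots,Y_l$ be independent samples of $\mu$. Let $w_1,\dots,w_l\ne0$, and let $\rho$ be the largest atom of $\sum w_iY_i$.*

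(i) *$R$ is convex in $\mu$. If $\mu'\le\Lambda\mu$, then $R(\mu')\le\Lambda^{2k}R(\mu)$. No atom of $\mu$ exceeds $R(\mu)^{1/(2k)}$.*

(ii) *If $l\ge2k$, then $\rho\le R(\mu)$.*

(iii) *For $\varepsilon,\gamma\in(0,1)$ there is $l_0(\varepsilon,\gamma)\geq 2k$ such that $\rho\le\gamma R(\mu)$ whenever $l\ge l_0$ and no atom of $\mu$ exceeds $1-\varepsilon$.*

*Proof.* The numbers involved generate a free abelian group of finite rank. On its dual torus, $R_j(\mu)=\int|\hat\mu|^{2j}$. This formula and the definition give (i). Scaling $\mu$ by a nonzero number preserves $R_j$. Fourier inversion and Hölder's inequality therefore give $\rho\le R_j(\mu)$ whenever $2j\le l$, which proves (ii).

For (iii), consider the function of a character $\chi$
$$\psi(\chi)=(1-|\hat\mu(\chi)|^2)^{1/2}=2^{-1/2}\|1-\chi(Y_1-Y_2)\|_{L^2}.$$
It is subadditive. Put $B_u=\{\psi\le u\}$ and $t=\sqrt\varepsilon/2$. Since $\int|\hat\mu|^2\le1-\varepsilon$, we have $|B_t|<1$. By (F2), every positive integer $q$ satisfies $q|B_{t/q}|\le|B_t|\le(4/3)^kR(\mu)$. Hence, for $j\ge k$,
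$$R_j(\mu)\le\Big((4/3)^k/q+(1-t^2/q^2)^{j-k}\Big)R(\mu).$$
Choose $q$ large, and then $j$. ∎

Let $v\in\mathbb C^n$, and let $g=(g_\tau)$ be a finite sequence in $[n]$, with repetitions allowed. For a set $U$ of indices $\tau$, write $R(U)$ for the value of $R$ at the empirical distribution of $(v_{g_\tau})_{\tau\in U}$.

Define disjoint *blocks* $S_1,S_2,\dots$ greedily. The block $S_t$ minimizes $R$ among all sets of $s$ unused indices, with ties broken lexicographically. Stop when fewer than $s$ indices remain. The numbers $R(S_t)$ are nondecreasing, so convexity gives
$$R(S_1\cup\dots\cup S_t)\le R(S_t).\tag{3.1}$$
The blocks depend on $v$ only through the relations
$$v_{j_1}+\dots+v_{j_k}=v_{j_{k+1}}+\dots+v_{j_{2k}}\tag{3.2}$$
that it satisfies.

For $g=(1,\dots,n)$, let $U^*(v)$ be the union of the blocks with $R(S_t)<n^{-8}$. If this union is nonempty, then $R(U^*(v))<n^{-8}$. For a subspace $E$, put $U^*(E)=U^*(v)$ with $v$ generic in $E$.

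A *list* is a set of integer linear forms on $\mathbb C^n$ that together involve at most $s$ coordinates. It *covers* $j$ if $v_j=\ell(v)$ for one of its forms $\ell$. The next lemma is an inverse Littlewood–Offord statement of the counting type introduced in [24, 25].

**Lemma 3.5.** *For large $n$, there is a family $\mathcal L$ of $e^{O(s\log n)}$ lists, depending only on $n$, such that the following hold for all $v$ and $g$.*

(i) *If $R(S_t)\ge n^{-8}$, some $L\in\mathcal L$ with $|L|\le4k/R(S_t)$ covers $g_\tau$ for every $\tau\notin S_1\cup\dots\cup S_t$. It involves only the coordinates $g_\tau$ with $\tau\in S_t$.*

(ii) *Some $L\in\mathcal L$ with $|L|\le5kn^8$ covers every $j\notin U^*(v)$.*

*Proof.* Put $S=S_t$. Let $\mathsf E=s^{2k}R(S)$ be the number of $2k$-tuples from $S$ whose values solve (3.2). Some index of $S$ occurs in at least $\mathsf E/s$ solutions. Replace it by any $\tau\notin S_1\cup\dots\cup S_t$. By the minimality of $S$, the index $\tau$ occurs in at least $\mathsf E/s$ solutions in the new set.

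By Fourier inversion and Hölder's inequality, a prescribed signed sum of $j\le2k$ values from $S$ represents any number at most $\mathsf E^{j/(2k)}$ times. So at most $4^k\mathsf E^{1-1/k}$ solutions use $\tau$ more than once. This is at most $\mathsf E/(2s)$, because $\mathsf E^{1/k}\ge s^2n^{-1/4}\ge sn^{1/4}$.

Thus $v_{g_\tau}$ has at least $\mathsf E/(4ks)$ representations as a sum of $k$ values from $S$ minus $k-1$ values from $S$. There are $s^{2k-1}$ such expressions, so at most $4k/R(S)$ numbers have that many representations. Take one expression for each of these numbers to form $L$.

To count these lists, first choose the $s$ coordinates and the integer $\mathsf E$. Which expressions agree at $v$ is determined by the span of the differences that vanish at $v$. This span has a basis of at most $s$ differences. The total number of choices is $e^{O(s\log n)}$.

For (ii), apply (i) to the first block with $R(S_t)\ge n^{-8}$, and add the $s$ coordinate forms of that block. If there is no such block, use the fewer than $s$ leftover coordinate forms. Include all these lists in $\mathcal L$. ∎

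### 3.4. Rank and girth

The last tool combines matrix scaling, as used for rank bounds in [26], with Lück's idea of controlling small eigenvalues through their product [27]. The bipartite graph of a matrix $M$ joins row $i$ to column $j$ when $M_{ij}\ne0$.

**Lemma 3.6.** *Let $q\ge2$ be even. Suppose that a complex $N\times N$ matrix $M$ has nonzero diagonal entries, and that its bipartite graph has no cycle of length at most $2q$. Then $\dim\ker M\le N(5/\log q+e^{-\sqrt q})$.*

*Proof.* The nullity of a block triangular matrix is at most the sum of the nullities of its diagonal blocks. We may therefore assume that $M$ is irreducible and, by (F3), that $(|M_{ij}|^2)$ is doubly stochastic.

Let $\sigma_i$ be the eigenvalues of $MM^*$, and let $\tau_i$ be the roots in (F4). A minor of $M$ of order $j\le q$ has at most one nonzero term. By the Cauchy–Binet formula, the $j$th elementary symmetric function of the $\sigma_i$ is $m_j$. The two families thus have the same first $q$ power sums, and
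$$\dim\ker M\le\sum_i(1-\sigma_i/4)^q=\sum_i(1-\tau_i/4)^q .$$
By (F4), $\sum_i\log(4/\tau_i)\le N\log(4e)$, and all terms are nonnegative. So at most $5N/\log q$ roots are below $4/\sqrt q$. Every other root contributes at most $e^{-\sqrt q}$. ∎

## 4. Asymptotic analysis of the diagonalizability probability

### 4.1. Analysis of the nonzero eigenvalues

Assume $\liminf d>1$. By passing to subsequences, it suffices to treat three regimes:

- (I) $d\to d_\infty\in(1,\infty)$;
- (II) $d\to\infty$ and $p\to0$;
- (III) $p\to p_\infty\in(0,1/2]$.

For $H\subseteq[n]$, call $T$ an *$H$-trap* if every vertex of $T\setminus H$ has an out-neighbor in $T$, and no vertex outside $T\cup H$ has exactly one. A *trap* is an $\emptyset$-trap. If $z\ne0$ and $(A-z)x$ is supported on $H$, then the support of $x$ is an $H$-trap. A given set with $a$ vertices in $H$ and $t$ outside $H$ is an $H$-trap with probability at most
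$$(p(t+a))^t\exp\big(-(n-|H|-t)\,p(t+a)(1-p)^{t+a}\big).\tag{4.1}$$

We begin with coarse information about eigenvectors. The first statement is an exact analogue of no-gaps delocalization [28].

**Lemma 4.1.** *Let $d\to\infty$, $t_0=(\log d)/(4p)$ and $r=n/\sqrt{\log\log d}$. Whp the following hold for both $A$ and $A^T$, and for all $z\in\mathbb C$.*

(i) *If $|\operatorname{supp}x|\ge t_0$, $(A-z)x$ vanishes on $I$, and $x$ is constant on $J$, then $|I|+|J|\le n+r/2$.*

(ii) *$\dim\ker(A[T]-z)\le r$ for every $T$.*

(iii) *There is no nonempty trap with fewer than $t_0$ vertices.*

*Proof.* Fix $I,J$ with $|I|+|J|>n+r/2$. Apply Lemma 3.3(ii) to the rows in $I$, where $\mathcal S$ says that $x$ is constant on $J$ and $a=n-|J|+1$. By (F1) we may take $\rho=O((\log d)^{-1/2})$. The total failure probability in (i) is at most $(n+1)8^n\rho^{r/2-2}=o(1)$.

A kernel of dimension $b>r$ projects onto some $b$ coordinates. It therefore contains a vector with $\lceil t_0\rceil$ ones and $b-\lceil t_0\rceil$ zeros in those coordinates. Since $t_0=o(r)$, extending this vector by zero contradicts (i). This proves (ii).

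For $t<t_0$ we have $(1-p)^t\ge d^{-1/2}$. By (4.1), the expected number of traps in (iii) is at most $\sum_{t\ge1}(ed\,e^{-\sqrt d/2})^t=o(1)$. ∎

**Lemma 4.2.** *In regime (I), there are constants $\varepsilon\in(0,1/4)$ and $\theta<1$, and a sequence $r=o(n)$ with $r\ge n/\log n$, such that the following hold.*

(i) *Fix $T_0\subseteq H$ with $|H|=o(n)$, and let $j\le\varepsilon n$. The expected number of $H$-traps $T$ with $|T|=j$ and $T\cap H=T_0$ is at most $\theta^j$.*

(ii) *Whp $\dim\ker(A[T]-z)\le r$ for every $T$ and every $z\ne0$.*

(iii) *Whp there are more than $\varepsilon n$ sinks.*

*Proof.* Put $d'=d(1-2\varepsilon)(1-\varepsilon d)$. By (4.1) and the inequality $j^t/t!\le e^j$, the expectation in (i) is at most $(de^{1-d'})^j$. Since $d_\infty e^{1-d_\infty}<1$, part (i) holds for small $\varepsilon$. Part (iii) holds if $\varepsilon<e^{-d_\infty}$.

For (ii), fix an even $q$ and add all diagonal positions to the bipartite graph of $A$. A cycle with $j$ off-diagonal edges involves at most $j$ indices of $[n]$. The expected number of cycles of length at most $2q$ is therefore bounded, and so is the expected number of loops of the digraph. Whp, deleting at most $\log n$ indices removes all of them. Lemma 3.6 then bounds every nullity in (ii) by $\log n+n(5/\log q+e^{-\sqrt q})$. Let $q\to\infty$ slowly. ∎

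In regimes (II) and (III), put $\varepsilon=1/4$. Call a vector *sparse* if its support has size at most $\varepsilon n$. Call an eigenvalue *extended* if it is nonzero and has no sparse left or right eigenvector.

By Lemma 4.1, whp every nonzero eigenvalue is extended when $d\to\infty$. In all three regimes, whp a right eigenvector of an extended eigenvalue has no level set larger than $(1-\varepsilon)n$. In regime (I), this is because it is not sparse and vanishes at the sinks.

Given a constant $K$, call a row *rich* if it has at least $K$ nonzero entries. In each rich row $i$, mark a uniformly random ordered $K$-tuple of distinct nonzero entries. The pairs $\sigma=(i,t)$ with $t\in[K]$ are its *slots*. The column $h_\sigma$ of the corresponding entry is the *head* of the slot. Conditionally on the set of rich rows, the unmarked entries and the marked weights, the heads of different rows are independent. Within a row, they form a uniform tuple of distinct columns avoiding the unmarked nonzero entries.

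**Proposition 4.3.** *In each regime there is a constant $K$ such that whp the following holds. For every extended eigenvalue $z$, with right eigenspace $E$, there is a rich row $i$ such that*

1. *row $i$ of $A-z$ is a linear combination of the other rows, and*
2. *at least $4k$ heads of row $i$ lie in $U^*(E)$.*

The proof is given in Appendix A. We now combine the proposition with the tangency bound.

**Theorem 4.4.** *Let $p\le1/2$ and $\liminf np>1$, and let $\mathcal C$ be the largest strong component. For any law of the i.i.d. nonzero weights, whp every nonzero eigenvalue of $A[\mathcal C]$ is simple. If $np\to\infty$, then whp every nonzero eigenvalue of $A$ is simple.*

*Proof.* We first show that whp every extended eigenvalue is simple. Fix a row $i$ and $4k$ of its slots. We bound the probability that they satisfy the conclusions of Proposition 4.3 for a multiple eigenvalue.

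Condition on everything except these $4k$ heads. Whp every row has at most $0.6n$ nonzero entries. At the cost of a factor $3^{4k}$, we may then replace the heads by independent uniform columns $h_1,\dots,h_{4k}$. Their weights $w_t$ are added to the corresponding positions of row $i$.

Let $E(z)$ be the common kernel of the other rows of $A-z$. It does not depend on these heads. By condition 1, it is the eigenspace of the eigenvalue under consideration.

If $\dim E(z)\ge2$, then $z$ is one of the at most $n-1$ eigenvalues of $A[[n]\setminus\{i\}]$. For each such $z$, row $i$ of $A-z$ must annihilate a fixed generic vector of $E(z)$, while all $h_t$ lie in $U^*(E(z))$. By Lemma 3.4(ii), these values of $z$ contribute probability at most $n^{-7}$.

It remains to treat $\dim E(z)=1$. Let $C_j(z)$ be the cofactors of $z-A$ along row $i$. Then $\det(z-A)=F-G$, where
$$F=P_0-\sum_{t\le2k}w_tC_{h_t},\qquad G=\sum_{t>2k}w_tC_{h_t},$$
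and $P_0$ is a fixed monic polynomial of degree $n$. In particular, $F\ne G$.

Let $\mathcal A$ be the set of $z$ with $\dim E(z)=1$ and $h_1,\dots,h_{2k}\in U^*(E(z))$. Define $\mathcal B$ in the same way from the other $2k$ heads. When $\dim E(z)=1$, the vector $(C_j(z))_j$ spans $E(z)$. Lemma 3.4(ii) therefore verifies the hypothesis of Lemma 3.2 with $\rho=n^{-8}$, and this case has probability $O(n^{-3/2})$.

Summing over the $O(n)$ choices of row and slots gives $o(1)$. So whp all extended eigenvalues are simple. This proves the theorem when $d\to\infty$, because $\det(z-A[\mathcal C])$ divides $\det(z-A)$.

Now consider regime (I). Whp no set of $t\le\log\log n+1$ vertices spans more than $t$ edges, since $\sum_t n^t(t^2p)^{t+1}=o(1)$. Let $\mathcal M$ be the set of matrices that have a multiple nonzero eigenvalue, and whose cycles all lie in strong components with more than $\log\log n$ vertices. We claim that $\mathrm P(A\in\mathcal M)\to0$.

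Whp such an eigenvalue is not extended. After transposing if necessary, it has a sparse right eigenvector. Its support $T$ is a trap, so whp $|T|\le\log\log n$ by Lemma 4.2(i). The set $T$ contains a cycle, but not the whole strong component of that cycle. Some outside vertex therefore has an edge into $T$, and hence at least two. This gives $|T|+1$ vertices spanning at least $|T|+2$ edges, which proves the claim.

By (F5) and the same edge count, whp all strong components other than $\mathcal C$ are single vertices or cycles. The total length of these cycles is bounded in probability, because the expected number of cycles of each fixed length is bounded. Delete their edges, including loops, to obtain $A'$. If $A[\mathcal C]$ has a multiple nonzero eigenvalue, then $A'\in\mathcal M$.

There are at most $n^l$ unions of disjoint cycles with $l$ edges. Hence, for every fixed $b$,
$$\mathrm P(A'\in\mathcal M,\ \text{at most }b\text{ edges deleted})\le\sum_{l\le b}n^l\Big(\frac p{1-p}\Big)^l\,\mathrm P(A\in\mathcal M)=o(1).$$
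Let $b\to\infty$. ∎

The restriction to $\mathcal C$ is necessary at bounded degree. With probability bounded away from zero, two vertices each have a loop as their only outgoing edge. The 0/1 adjacency matrix then has $1$ as a multiple eigenvalue.

### 4.2. Analysis of the zero eigenvalue

Put $\lambda=ne^{-d}$, and let $X_0$ and $Y_0$ count the sinks and the sources. Rank estimates of the following kind are known [9, 10]. We include a proof that covers arbitrary weight laws.

**Lemma 4.5.** *Let $d\ge\frac15\log n$. If $\lambda$ is bounded, then whp $\dim\ker A=\max(X_0,Y_0)$. If $\lambda\to\infty$, then whp $\dim\ker A\le3\lambda/2$.*

*Proof.* By Lemma 4.1(i), whp the support of every left or right kernel vector has size less than $t_0$ or at least $n/2$. Call vectors of the second kind large.

Consider the event that the rows other than $i$ annihilate a large vector and span row $i$. By (F1), it has probability $O(d^{-1/2})$. If both kernels contain large vectors, it occurs for at least $n/2$ values of $i$. By Markov's inequality, whp one kernel, say the right one, contains no large vector.

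Let $T$ be the support of a generic vector in that kernel. Then $\dim\ker A\le|T|<t_0$. The set $T$ contains all sources, and no row has exactly one nonzero entry in $T$. The expected number of sets of size $t$ with these two properties is at most
$$\binom nt\exp\big(-dt(1-p)^t\big)\big(1-(1-p)^n\big)^{n-t}.$$

For $pt\ge\log^{-2}n$ and $t<t_0$, this is at most $(ed\,e^{-\sqrt d}\log^2n)^t$, and these terms sum to $o(1)$. If $d\ge2\log n$, the remaining terms sum to at most $1+o(1)$. If $d<2\log n$, they are at most
$$\frac{((1+o(1))\lambda)^t}{t!}\,e^{-(1+o(1))\lambda},$$
uniformly in $t$.

When $\lambda$ is bounded, the expected total number of such sets is thus at most $1+o(1)$. The set of sources is whp one of them, so whp it is the only one. Together with the trivial bound $\dim\ker A\ge\max(X_0,Y_0)$, this proves the first assertion. When $\lambda\to\infty$, the terms with $t>3\lambda/2$ sum to $o(1)$. ∎

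**Theorem 4.6.** *Let $p=p(n)\le1/2$, and let the i.i.d. nonzero weights have any law. Whp $A$ is diagonalizable if and only if its pattern is structurally diagonalizable. If also $n^2p\to\infty$, then, with $\lambda=ne^{-np}$,*
$$\mathrm P(A\text{ is diagonalizable})=2e^{-\lambda}-e^{-2\lambda}+o(1),$$
$$\mathrm P(A\text{ has simple spectrum})=(1+2\lambda)e^{-2\lambda}+o(1).$$

*Proof.* Let $W$ be the set of vertices that are sources or sinks. They lie on no cycle, so zero has algebraic multiplicity at least $|W|$. The generic rank is at least $\operatorname{rank}A$. Lemma 2.1 therefore gives
$$\dim\ker A<|W|\ \Longrightarrow\ \text{neither kind of diagonalizability holds}.\tag{4.2}$$
We pass to subsequences and distinguish four cases.

*Case 1: $n^2p=O(1)$.* Whp there are no loops and no two edges share a vertex. An isolated edge gives a nilpotent Jordan block of size two for every nonzero weight. So both kinds of diagonalizability are equivalent to $A=0$.

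*Case 2: $n^2p\to\infty$ and $d<\frac15\log n$.* The expected number of isolated edges is $n(n-1)p(1-p)^{4n-5}\to\infty$. For two vertex-disjoint edges, the probability that both are isolated edges is $(1-p)^{-8}$ times the product of the individual probabilities. Distinct intersecting edges cannot both be isolated. By Chebyshev's inequality there is whp an isolated edge, so both properties fail.

*Case 3: $d\ge\frac15\log n$ and $\lambda\to\infty$.* Both $X_0$ and $Y_0$ are binomial with mean $(1+o(1))\lambda$, and the expected number of isolated vertices is $o(\lambda)$. Hence whp $|W|=(2+o(1))\lambda$. Lemma 4.5 and (4.2) apply.

*Case 4: $\lambda\to\lambda_\infty<\infty$.* The joint factorial moments of $(X_0,Y_0)$ are $(n)_a(n)_b(1-p)^{n(a+b)-ab}$. So the pair converges to two independent Poisson variables of mean $\lambda_\infty$. Whp there is no isolated vertex. If $X_0,Y_0\ge1$, Lemma 4.5 and (4.2) apply again.

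Suppose instead that $Y_0=0$; the case $X_0=0$ is symmetric. We claim that, outside an event of probability $o(1)$, the matrix $A[W^c]$ is nonsingular. Fix a set $Z$ of bounded size $j$. If $Y_0=0$, $W=Z$ and $A[Z^c]$ is singular, then the rows in $Z$ vanish and one of the following occurs:

- $A[Z^c]$ is singular but has no zero row or column;
- some row outside $Z$ has nonempty support contained in $Z$.

Both events are independent of the rows in $Z$. The first has probability $o(1)$ by Lemma 4.5. The second has probability at most $njp(1-p)^{n-j}=o(1)$. Since $\binom nj(1-p)^{nj}=O(1)$ and $|W|$ is bounded in probability, the claim follows.

In this situation, both multiplicities of zero equal $|W|$, and $A$ is diagonalizable by Theorem 4.4. A nonzero term of $\det A[W^c]$ covers $W^c$ by disjoint cycles, so Lemma 2.1 gives structural diagonalizability as well.

Thus, in Case 4, whp both properties are equivalent to $\min(X_0,Y_0)=0$, and simple spectrum is equivalent to $X_0+Y_0\le1$. The two formulas follow. ∎

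In the window $np=\log n+c$, the bounds of [2] for the pattern are $e^{-2\lambda}(1+2\lambda+\lambda^2)$ and $1-\lambda^2e^{-2\lambda}$, with $\lambda=e^{-c}$. Theorem 4.6 gives the exact value between them and proves it for the matrix itself. Its second formula removes the continuity assumption from [8] for i.i.d. weights. Table 1 collects the results.

**Table 1.** Results for $p\le1/2$ and arbitrary i.i.d. nonzero weights.

| Mean degree | Nonzero eigenvalues (whp) | Limit of $\mathrm P(A\text{ diagonalizable})$ |
|---|---|---|
| $np\to d_\infty\in(1,\infty)$ | simple for the giant component | $0$ |
| $np\to\infty$, $np-\log n\to-\infty$ | simple | $0$ |
| $np-\log n\to c$ | simple | $2e^{-e^{-c}}-e^{-2e^{-c}}$ |
| $np-\log n\to+\infty$ | simple | $1$ |

## 5. Implications for structured systems

For $\dot x=Ax+Bu$, the modal tests for output controllability and functional observability discussed in [2] require $A$ itself to be diagonalizable. By Theorem 4.6, in our model this hypothesis can whp be decided from the graph by Lemma 2.1, even if all weights are equal.

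Theorem 4.4 also locates the obstruction below the threshold. If $np\to\infty$, then whp $A$ is similar to the direct sum of a nilpotent matrix and a diagonal matrix with distinct nonzero entries. When $B$ is unconstrained, the least number of inputs needed for controllability is the largest geometric multiplicity of $A$. Whp it therefore equals $\max(1,n-\operatorname{rank}A)$.

At constant mean degree greater than one, whp every multiple nonzero eigenvalue is an eigenvalue of one of the cycles outside the giant component. For the 0/1 adjacency matrix, it is then a root of unity.

## 6. Conclusions

For $\liminf np>1$ and $p\le1/2$, the randomness of the graph alone separates the nonzero eigenvalues of the giant component, whatever the law of the i.i.d. nonzero weights. For every $p\le1/2$, the structural criterion predicts the diagonalizability of the actual matrix with high probability.

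The argument is algebraic and gives no lower bound on eigenvalue gaps. We have not treated the nonzero spectrum when $np\to1$, or the model of [2] with a separate loop probability.

## Appendix A. Proof of Proposition 4.3

Suppose that an eigenvector has too much additive structure. By Lemma 3.5, many of its coordinates can then be specified from a list $L$, at a cost of $|L|$ choices each. Each specified coordinate makes one row equation redundant. By Lemma 3.4(iii), a suitable row satisfies its equation with probability much smaller than $1/|L|$, so a union bound succeeds. We carry this out first in the dense regime, where every row is suitable.

### A.1. Regime (III)

Let $\gamma$ be a small constant and $K\ge l_0(1/4,\gamma)$. We first show that whp $|U^*(v)|\ge n/2$ for every eigenvector $v$ of a nonzero eigenvalue.

Suppose not, and let $U$ be the union of the first $\lceil n/(2s)\rceil$ blocks of $v$. By Lemma 3.5 and (3.1), there is $L\in\mathcal L$ with $|L|\le4kn^8$ and $R(U)\le4k/|L|$. It covers a set $J$ of $b=\lceil n/3\rceil$ coordinates that it does not involve. Fix $L$, $J$ and the covering forms $\ell_j$. The system $x_j=\ell_j(x)$, $j\in J$, has a solution space of dimension $n-b$.

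By Lemma 4.1, we need only consider solutions $(z,x)$ whose level sets have size at most $r$, and which have a set $U$ with $|U|\ge n/2$ and $R(U)\le4k/|L|$. Fix such a solution and a row. Except with exponentially small probability, the row has between $K$ and $0.6|U|$ nonzero entries in $U$. Choose $K$ of them at random, and condition on their weights and on all other nonzero entries. Their positions are uniform and distinct in a set $U'\subseteq U$ with $|U'|\ge|U|/3$.

This law is at most twice that of independent samples from $U'$. By Lemma 3.4, the row equation holds with probability at most
$$2\gamma\,9^kR(U)+e^{-\Omega(n)}\le C\gamma/|L|,$$
where $C$ is absolute. Lemma 3.3(ii) and a union bound give total probability at most
$$\sum_L2^n|L|^b\,(n+1)2^n(C\gamma/|L|)^{b-1}=o(1)$$
if $\gamma$ is small.

Whp every row is rich. For large $K$ and a fixed set of at least $n/2$ columns, a row has fewer than $4k$ heads in that set with probability at most $1/100$. Except with probability $4^n10^{-n}$, every such set of columns therefore receives at least $4k$ heads from each of at least $n/2$ rows. A left eigenvector has at most $r$ zeros, so it is nonzero on one of the rows obtained for $U^*(E)$. That row satisfies both conclusions.

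### A.2. Regimes (I) and (II)

Put $m=\lceil\sqrt{rn}\rceil$. Then $r=o(m)$, $m=o(n)$ and $s\log n=o(m)$. Whp there are at least $m$ rich rows. Let $H$ be a uniformly random set of $m$ of them, and put
$$X(z)=\{x:(A-z)x\text{ is supported on }H\}.$$
Constants will be chosen in the order $\kappa,\eta,\gamma,K$. The first three do not depend on $K$.

**Step 1: Two useful sets of rows.** We show that, for some $\kappa>0$, whp every extended eigenvalue $z$ admits sets $H_1,H_2\subseteq H$ of size at least $\kappa m$ such that

(a) no nonzero sparse $x$ has $(A-z)x$ supported on $H_1$;

(b) some left eigenvector for $z$ is nonzero at every index of $H_2$.

For (a), it suffices to show that the sparse vectors in $X(z)$ form a subspace $X'$ of dimension at most $(1-\kappa)m$. Indeed, choose a coordinate complement $\mathbb C^{H_1}$ of $(A-z)X'$ in $\mathbb C^H$. A vector violating (a) would then be a sparse eigenvector.

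In regime (II), Lemma 4.1(i) shows that sparse vectors in $X(z)$ have support smaller than $t_0=o(m)$. They are thus closed under addition. Considering a generic element shows that their dimension is less than $t_0$. Left eigenvectors have at most $r$ zeros, so $\kappa=1/2$ works.

In regime (I), let $\beta$ be the probability that a row is rich. It is bounded away from zero. For a fixed $m$-set $H$, let $\mathrm P_H$ be the law of $A$ conditioned on the rows of $H$ being rich. Whp there are at least $N_0=\lceil\beta n-n^{2/3}\rceil$ rich rows. On that event, any property of $(A,H)$ has probability at most
$$\binom nm\beta^m\Big/\binom{N_0}{m}=e^{o(m)}$$
times its largest $\mathrm P_H$-probability. It therefore suffices to prove failure bounds $e^{-\Omega(m)}$ under $\mathrm P_H$, within the event of Lemma 4.2(ii).

Being an $H$-trap depends only on the rows outside $H$. By Lemma 4.2(i), except with probability
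$$O\Big(2^m\theta^{\varepsilon n/2}+\tbinom{m}{\le2\kappa m}\theta^{(1-2\kappa)m}\Big),$$
every $H$-trap of size at most $\varepsilon n$ has size less than $\varepsilon n/2$ and has fewer than $(1-2\kappa)m$ vertices in $H$. This probability is $e^{-\Omega(m)}$ for small $\kappa$. The sparse vectors in $X(z)$ then form a subspace. Considering the support of a generic element gives
$$\dim X'\le(1-2\kappa)m+\dim\ker(A[H^c]-z)\le(1-\kappa)m .$$

If (b) fails, a left eigenvector $u$ that is not sparse vanishes on some $H'\subseteq H$ with $|H'|\ge(1-\kappa)m$. Fix $H'$, and condition on the rows in $H$ and the columns outside $H'$. Let $\mathcal S$ consist of the conditions $u_j=0$ for $j\in H'$ and the equations $(u^T(A-z))_j=0$ for $j\notin H'$. By Lemma 4.2(ii), $(z,u)\in V_r(\mathcal S)$.

The column equations indexed by $H'$ are independent. At a fixed point with $u$ not sparse, each holds with probability at most a constant $\rho_0<1$. To see this, select $\lceil\varepsilon n/2\rceil$ indices of $\operatorname{supp}u\setminus H$ and condition on the rest of the column. The selected entries are all zero with probability bounded below. Exactly one of them is nonzero with probability bounded below. The equation fails on at least one of these two events.

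Lemma 3.3(ii) and a union bound over $H'$ now give failure probability at most $e^{o(m)}\binom{m}{\le\kappa m}\rho_0^{(1-\kappa)m}$. This is $e^{-\Omega(m)}$ for small $\kappa$.

**Step 2: Independent heads.** Condition on $H$, on the rows outside $H$, and on the unmarked entries and marked weights of the rows in $H$. This determines $X(z)$ for every $z$. We may assume that each row has at most $2d+\sqrt n=o(n)$ nonzero entries. By Lemmas 4.1(ii) and 4.2(ii), we may also assume that $\dim X(z)\le m+r\le2m$ for all $z\ne0$.

The law of the $Km$ remaining heads is at most $e^{o(m)}$ times the uniform law on $[n]^{Km}$. From now on we take these heads independent and uniform, adding weights when positions coincide. It suffices to prove failure bounds $e^{-\Omega(m)}$ in this model.

Let $\mathcal V$ be the following event. For every $z\ne0$, every $x\in X(z)$ that is not sparse, and every $H'\subseteq H$ with $|H'|\ge\kappa m$, at least $4\eta K|H'|$ slots $\sigma$ of $H'$ have $x_{h_\sigma}\ne0$.

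Fix $H'$ and put $N=K|H'|$. Choose the slots at which $x_{h_\sigma}\neq0$, and apply Lemma 3.3(ii) to the equations $x_{h_\sigma}=0$ of the other slots. The failure probability for $H'$ is at most
$$\binom{N}{\le4\eta N}(n+1)\binom{N}{\le2m+1}(1-\varepsilon)^{(1-4\eta)N-2m-1}.$$
This is at most $e^{-\varepsilon N/2}$ if $\eta$ is small in terms of $\varepsilon$ and $K$ is large. Summing over $H'$ gives $\mathrm P(\mathcal V^c)\le e^{-m}$ for large $K$.

Fix $H_1\subseteq H$ with $|H_1|\ge\kappa m$. Let $\mathcal E$ be the event that $\mathcal V$ holds and that some eigenvalue $z\ne0$, with generic right eigenvector $v$, has the following properties:

- condition (a) holds for $H_1$;
- no level set of $v$ is larger than $(1-\varepsilon)n$;
- there is $H_2\subseteq H$ with $|H_2|\ge\kappa m$, each of whose rows has fewer than $4k$ slots with heads in $U^*(v)$.

We will prove $\mathrm P(\mathcal E)\le e^{-2m}$. A union bound over $H_1$ then completes the proof, because condition (b) places every row of $H_2$ in the span of the other rows of $A-z$.

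**Step 3: Choosing a list and the rows to be tested.** Independently of the heads, number the slots of $H_1$ by a uniformly random bijection $\pi$ onto $\{1,\dots,K|H_1|\}$. Call these numbers *labels*, and let $g_\tau$ be the head of the slot with label $\tau$. Since the heads are i.i.d., $\pi$ is independent of the pair consisting of $g$ and the heads outside $H_1$.

Form the blocks of $(g,v)$. Let $U=U(g,v)=S_1\cup\dots\cup S_t$, where $t$ is least such that $|U|\ge\eta K|H_1|$. On $\mathcal E$, choose a list as follows.

- If $R(S_t)\ge n^{-8}$, take $L$ from Lemma 3.5(i) and put $H_*=H_1$.
- Otherwise, take $L$ from Lemma 3.5(ii) and put $H_*=H_2$.

By (3.1), in both cases
$$|L|\le5kn^8,\qquad R(U)\le5k/|L|.\tag{A.1}$$
Call a slot covered if $L$ covers its head. Provided that $\eta K\ge2k$, all but at most $2\eta K|H_*|$ slots of $H_*$ are covered.

At least $\eta|H_1|/2$ rows of $H_1$ have at least $\eta K/2$ labels in $U$. Choose a set $I$ of $\nu=\lfloor\eta\kappa m/2\rfloor$ such rows, and let
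$$X_I=\{x:(A-z)x\text{ is supported on }I\}.$$
By (a), no nonzero vector in $X_I$ is sparse. Apply $\mathcal V$ to $H_*$, and discard the uncovered slots and the slots of $I$. We obtain:

> (∗) Every nonzero $x\in X_I$ has $x_{h_\sigma}\ne0$ for at least $\eta\kappa Km$ covered slots $\sigma$ outside the rows of $I$.

**Step 4: A short description of the eigenvector.** Since $v$ is generic, each relation $v_j=\ell(v)$ with $\ell\in L$ holds on the whole eigenspace. By (∗), a vector of the eigenspace that vanishes on the coordinates involved in $L$ is zero. The eigenspace thus has dimension at most $s$, and
$$\dim X_I\le b:=\nu+s.$$

Draw $b$ independent uniform slots $\sigma_1,\dots,\sigma_b$ of $H$. Call the draw *successful* if all of them are covered and lie outside $I$, and no nonzero vector of $X_I$ vanishes at all their heads.

While the subspace of $X_I$ vanishing at the previous heads is nonzero, (∗) shows that, with probability at least $\eta\kappa$, the next slot is covered, lies outside $I$, and reduces its dimension. Once the subspace is zero, any covered slot outside $I$ will do. Hence
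$$\mathrm P(\mathcal E)\le(\eta\kappa)^{-b}\,\mathrm P(\mathcal E\text{ and success}).\tag{A.2}$$

Condition on the drawn slots. Fix a set $I\subseteq H_1$ of $\nu$ rows containing none of them, a list $L\in\mathcal L$ with $|L|\le5kn^8$, and forms $\ell_1,\dots,\ell_b\in L$. Let $\mathcal S$ consist of the rows of $(A-z)x=0$ outside $I$, together with
$$x_{h_{\sigma_j}}=\ell_j(x),\qquad j=1,\dots,b.$$
This system depends only on the heads outside $I$.

Suppose that $\mathcal E$ holds, that the draw is successful, and that $I,L,\ell_j$ are the choices belonging to $v$. A solution of $\mathcal S$ at $z$ that vanishes on the coordinates involved in $L$ vanishes at all the drawn heads, and is therefore zero. So $(z,v)\in V_s(\mathcal S)$, and this point satisfies:

(c) no level set of $v$ is larger than $(1-\varepsilon)n$, and $R(U(g,v))\le5k/|L|$;

(d) every row in $I$ has at least $\eta K/2$ labels in $U(g,v)$, and its equation holds at $(z,v)$.

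Condition on the heads outside $I$. Let $\mathcal F$ consist of all relations (3.2), and of the equations of the rows in $I$ for all possible choices of their heads. Then $|\mathcal F|\le n^{2k}+mn^K$. Conditions (c) and (d) depend on $(z,v)$ only through the equations of $\mathcal F$ that it satisfies. By Lemma 3.3(i), it suffices to test $e^{O(s\log n)}=e^{o(m)}$ representative points. These can be chosen using only the heads outside $I$.

**Step 5: Testing one point.** Fix a representative $(z,v)$, and assume $\eta K/2\ge l_0(\varepsilon,\gamma)$. We claim that
$$\mathrm P\big(\text{(c) and (d)}\big)\le e^{o(m)}C^m\gamma^{\nu/2}|L|^{-\nu},\tag{A.3}$$
where $C$ depends only on $\eta$ and $\kappa$. Put $\Lambda=5k\,(9/(\eta^2\kappa))^{2k}$.

Suppose first that $|L|\le4^k\Lambda$. The heads of the rows in $I$ are independent and uniform. By the level-set condition and Lemma 3.4(iii), each row equation holds with probability at most $\gamma\le4^k\Lambda\gamma/|L|$. This gives (A.3).

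Now suppose that $|L|>4^k\Lambda$. Condition further on $g$ and on the labels outside $I$. This determines $U$, and we may assume that (c) holds. The remaining labels are assigned uniformly to the slots of $I$. Reveal which of these slots receive labels in $U$, and reveal the labels of all the other slots. We may assume that each row of $I$ has at least $\eta K/2$ unfilled slots.

Fill the rows one at a time. When $l$ rows remain, the unused labels form a set $U_l\subseteq U$ with $|U_l|\ge l\eta K/2$. Since $|U|\le Km$, Lemma 3.4(i) gives
$$R(U_l)\le\frac{5k}{|L|}\Big(\frac{2m}{\eta l}\Big)^{2k}.\tag{A.4}$$

For $l\ge\sqrt m$, the law of the at most $K$ labels drawn by the next row is at most twice that of independent samples from $U_l$. By Lemma 3.4(ii), its equation holds with conditional probability at most $2R(U_l)$.

For $l\ge\nu/2$, (A.4) gives $R(U_l)\le\Lambda/|L|<4^{-k}$. No atom of the corresponding empirical distribution then exceeds $1/2$. Lemma 3.4(iii) improves the bound to $2\gamma R(U_l)$.

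Multiply these estimates. Omitting the last $\sqrt m$ rows costs a factor at most $|L|^{\sqrt m}=e^{o(m)}$. Moreover,
$$\prod_{l\le\nu}\Big(\frac{2m}{\eta l}\Big)^{2k}=\Big(\frac{(2m/\eta)^\nu}{\nu!}\Big)^{2k}\le e^{4km/\eta}.$$
This proves (A.3).

**Step 6: The union bound.** There are at most $2^m$ choices of $I$ and $e^{o(m)}$ choices of $L$. For each of them there are $|L|^b=|L|^\nu e^{o(m)}$ choices of the forms, by (A.1), and $e^{o(m)}$ representatives. The powers of $|L|$ cancel against (A.3), so (A.2) gives
$$\mathrm P(\mathcal E)\le e^{o(m)}(\eta\kappa)^{-\nu}(2C)^m\gamma^{\nu/2}.$$
Since $\nu=\lfloor\eta\kappa m/2\rfloor$, this is at most $e^{-2m}$ once $\gamma$ is small in terms of $\eta$ and $\kappa$. Finally, choose $K$ large enough for Steps 2, 3 and 5. ∎
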